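# A Classification of Continuous Additive Variational Principles for Second Order Periodic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider periodic systems $\ddot x=\nabla F(t,x)$ whose potential is smooth in $x$, has a sublinear gradient, and satisfies Tang's coercivity or anticoercivity condition. We ask which rules for selecting a critical value of the action depend continuously on the potential. In the coercive case only the least action does. In the anticoercive case we find all continuous rules that are defined in every dimension and are additive for uncoupled systems. They are the minimax values in rational homology, in homology modulo a prime, and in the Morava $K$-theories. These rules are pairwise different, and Rabinowitz's saddle point value is not one of them. The same list classifies the monotone additive selections of critical values of smooth functions quadratic at infinity.

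*2020 Mathematics Subject Classification.* 34C25, 49J35, 58E05, 55N20.

*Key words and phrases.* continuous dependence, periodic systems, minimax methods, action selectors, nilpotence theorem.

## 1. Introduction

This paper concerns the periodic problem

$$\ddot x(t)=\nabla F(t,x(t)),\qquad x(0)=x(1),\quad \dot x(0)=\dot x(1),\tag{1.1}$$

where $F\colon[0,1]\times\mathbb R^n\to\mathbb R$ and the period has been normalized to $1$. Its solutions are the critical points of the functional of action

$$\varphi_F(x)=\int_0^1\Big(\frac12|\dot x(t)|^2+F(t,x(t))\Big)dt.\tag{1.2}$$

Suppose that the force grows at most like $|x|^\alpha$, $0\le\alpha<1$, and that $|x|^{-2\alpha}\int_0^1F(t,x)\,dt$ tends to $+\infty$ or to $-\infty$. Then (1.1) is solvable. For $\alpha=0$ this goes back to Ahmad, Lazer and Paul [3] (see [10]), and the general case is due to Tang [15].

Solutions need not be unique, so one has to select some of them before speaking of continuous dependence on the data. Following Walczak [17], Bartkiewicz and Majewski [5] select the minimizers in the first case. In the second they select the solutions on the level given by Rabinowitz's Saddle Point Theorem [11]. They prove that both sets depend upper semicontinuously on a control entering the potential.

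We study the converse question: *how far does continuous dependence determine the variational principle?* A selection will mean any rule which assigns to each potential a critical value of (1.2). No minimax formula is assumed. For potentials smooth in $x$, the main results are the following.

- In the coercive case, the least action is the only continuous selection (Theorem 3.3).
- In the anticoercive case, consider continuous selections which are defined for all $n$ and are additive for systems that do not interact. Each of them is a homological minimax value. The homology theory is uniquely determined, and it is rational homology, homology modulo $p$, or a Morava $K$-theory. All these theories occur (Theorem 3.5).
- Each selection on this list has the semicontinuity property of [5] (Theorem 3.4). All of them agree with Rabinowitz's value for scalar equations, but that value itself is not additive (Corollary 5.2).

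The proof first shows that continuity forces monotonicity. Auxiliary oscillators then transfer the question to functions of finitely many variables. There a monotone additive selection is bounded above by the homotopical minimax value. We apply this bound to many uncoupled copies of one function, for which the required homotopy is supplied by the nilpotence theorem of Devinatz, Hopkins and Smith [6, 8]. The resulting finite-dimensional classification (Theorem 4.1) may be of independent interest.

Continuous selections of critical values are familiar in symplectic topology as action selectors or spectral invariants; see Viterbo [16] and Abbondandolo, Haug and Schlenk [1]. The sum and duality formulas for homology over a field, and the use of bifurcation diagrams to obtain monotonicity, come from that theory. Wei [18] discusses an example, due to Laudenbach, in which the minimax depends on the coefficients. The closest uniqueness theorem known to us is that of Humilière, Le Roux and Seyfaddini [9]. It concerns autonomous Hamiltonians on the plane and on closed aspherical surfaces, under different axioms. Morava $K$-theories were used to count periodic orbits by Abouzaid and Blumberg [2]. Our list of theories is also the set of points of Balmer's spectrum of the finite stable homotopy category [4], and the passage to many copies is in the spirit of Strassen's asymptotic spectra [14]. Forming a minimax value from a homology theory is standard. What appears to be new is that continuity and additivity allow nothing else.

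## 2. Formulation of the problem

Let $H_n$ be the Sobolev space of absolutely continuous $x\colon[0,1]\to\mathbb R^n$ with $x(0)=x(1)$ and $\dot x\in L^2$. We identify $\mathbb R^n$ with the constant functions. We write $\|\cdot\|$ for the $L^2$ norm, $\bar x$ for the mean of $x$, and $\tilde x=x-\bar x$. With $\omega=2\pi$ we have $\|\tilde x\|_\infty\le\|\dot x\|$ and $\omega\|\tilde x\|\le\|\dot x\|$.

Fix $\alpha\in[0,1)$. We use the following assumptions:

(A1) $F$ is measurable in $t$ and of class $C^\infty$ in $x$, and $F$ and each of its $x$-derivatives are bounded on bounded sets;

(A2) $|\nabla F(t,x)|\le L(1+|x|^\alpha)$ for some constant $L$;

(A3$^\pm$) $|x|^{-2\alpha}\int_0^1F(t,x)\,dt\to\pm\infty$ as $|x|\to\infty$.

Let $\mathcal P_n^\pm$ be the convex set of potentials on $\mathbb R^n$ satisfying them, and let $\mathcal P^\pm=\bigcup_{n\ge1}\mathcal P_n^\pm$. Under (A1), $\varphi_F$ is of class $C^\infty$ on $H_n$. Each of the classes $\mathcal P^\pm$ is closed under the operation
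$$(F\oplus F')(t,x,x')=F(t,x)+F'(t,x').$$

A subset of $\mathcal P_n^\pm$ is called *uniform* if (A2) and the bound $|F(t,0)|\le L$ hold on it with one constant, and the limit in (A3$^\pm$) is uniform. Finite sets are uniform, and so are convex hulls of uniform sets. A *smooth path* is a uniform family $F_\theta$, with $\theta$ in a compact interval, which satisfies (A1) with $(\theta,x)$ in place of $x$.

**Definition 2.1.** A *selection* on a class of potentials is a function $c$ such that $c(F)$ is always a critical value of $\varphi_F$. The set of solutions with action $c(F)$ is denoted by $Z_c(F)$. A selection is *continuous* if, for any $F_1,\dots,F_m$ of the class on the same $\mathbb R^n$, the function $u\mapsto c(\sum u_jF_j)$ is continuous on the simplex $u_j\ge0$, $\sum u_j=1$. It is *additive* if $c(F\oplus F')=c(F)+c(F')$.

**Remark 2.2** (On the meaning of the axioms). Continuity is required only with respect to finitely many constant controls. Additivity is equivalent to $Z_c(F)\times Z_c(F')\subset Z_c(F\oplus F')$. In other words, motions selected for two independent systems remain selected when the two are regarded as one system.

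We recall some topology; see [12, 13]. For a prime $p$ and $1\le h<\infty$, the Morava $K$-theory $K(p,h)$ is a multiplicative, complex oriented homology theory. Its coefficient ring is $\mathbb F_p[v,v^{-1}]$ with $\deg v=2(p^h-1)$, and its $p$-series is $[p](y)=vy^{p^h}$. Let $K(p,\infty)$ be ordinary homology modulo $p$. Let $\mathcal K$ consist of all these theories together with rational homology $H\mathbb Q$. We regard $\mathcal K$ as the one-point compactification of
$$\{\text{primes}\}\times\{1,2,\dots,\infty\},$$
with $H\mathbb Q$ as the added point. The first factor is discrete and the second is a convergent sequence.

Each $K\in\mathcal K$ is evaluated on a space through its singular complex, so it has compact supports. It satisfies the Künneth formula over a graded field. Thus, for pairs consisting of a space and an open subset, the cross product of nonzero classes is nonzero. A map is called *$K$-trivial* if it induces zero in reduced $K$-homology.

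The deep result that we use is the following form of the nilpotence theorem.

**Theorem** ([8, Theorem 3(iii)]). *If a map from a finite spectrum to a $p$-local spectrum induces zero in $H\mathbb Q$ and in $K(p,h)$ for all $1\le h\le\infty$, then one of its smash powers is null-homotopic.*

**Proposition 2.3.** *Let $i\colon\Sigma\to Y$ be a map from a sphere of positive dimension to a compact polyhedron.*

(a) *If $2(p^h-1)$ exceeds the dimensions of $\Sigma$ and $Y$, then $i$ is $K(p,h)$-trivial if and only if it is $K(p,\infty)$-trivial.*

(b) *The set of $K\in\mathcal K$ for which $i$ is $K$-trivial is open.*

(c) *If this set is all of $\mathcal K$, then some join power $i^{*m}\colon\Sigma^{*m}\to Y^{*m}$ is null-homotopic.*

*Proof.* In (a), the Atiyah–Hirzebruch spectral sequences have no room for differentials. They identify the two theories naturally in degree $\dim\Sigma$. This also gives openness at $K(p,\infty)$. If $i$ is rationally trivial, its integral homology class is torsion and vanishes modulo every large prime. Together with (a), this gives openness at $H\mathbb Q$. The other points of $\mathcal K$ are isolated.

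In (c), the stable homotopy class of $i$ has finite order, since it vanishes rationally. Apply the nilpotence theorem at the finitely many primes dividing this order. It follows that some smash power of $i$ is stably null-homotopic. Up to homotopy equivalence, $i^{*m}$ is the $(m-1)$-fold suspension of the $m$-th smash power of $i$. It is therefore null-homotopic for large $m$. □

**Definition 2.4.** Let $E$ be a Hilbert space with a distinguished subspace $E^-$ of dimension $n<\infty$. Let $\Phi\colon E\to\mathbb R$ be continuous, be bounded below on $(E^-)^\perp$, and tend to $-\infty$ at infinity in $E^-$. Put $\Phi^a=\{\Phi<a\}$, and let $D_R$ and $\Sigma_R$ be the closed ball and the sphere of radius $R$ in $E^-$. For large $R$, the pair $(D_R,\Sigma_R)$ defines a class $e_a\in K_n(E,\Phi^a)$ independent of $R$. We set
$$m_K(\Phi)=\inf\{a:e_a=0\}.$$

For $n=0$ this is $\inf\Phi$. For $n\ge1$, the equality $e_a=0$ means that the inclusion $\Sigma_R\to\Phi^a$ is $K$-trivial. Here one may use any $R>0$ such that $\Phi(x)<a$ for all $x\in E^-$ with $|x|\ge R$. The projection onto $E^-$ and the disc $D_R$ give, respectively, the bounds
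$$\inf_{(E^-)^\perp}\Phi\le m_K(\Phi)\le\max_{E^-}\Phi.$$

**Proposition 2.5.** (a) *The value $m_K(\Phi)$ is monotone in $\Phi$. It does not decrease when $\Phi$ is restricted to a closed subspace containing $E^-$.*

(b) *If $\Phi$ is $C^1$ and satisfies the Palais–Smale condition, then $m_K(\Phi)$ is a critical value.*

(c) $m_K(\Phi\oplus\Phi')=m_K(\Phi)+m_K(\Phi')$.

*Proof.* Part (a) is naturality, and (b) follows from the deformation lemma [11]. For (c), let $\Psi=\Phi\oplus\Phi'$, and denote the classes for $\Phi,\Phi',\Psi$ by $e,e',e''$. We have
$$\Psi^{a+a'}\subset(\Phi^a\times E')\cup(E\times\Phi'^{a'}),$$
and this inclusion sends $e''_{a+a'}$ to $e_a\times e'_{a'}$. The Künneth formula gives the inequality $\ge$.

Conversely, let $e_a=0$ and $e'_{a'}=0$. By compact supports there is $M>a,a'$, larger than the maxima on the distinguished subspaces, such that the classes of large discs vanish in $K_*(\Phi^M,\Phi^a)$ and $K_*(\Phi'^M,\Phi'^{a'})$. Put $b=a+a'-M$. By exactness, the disc classes in $K_*(\Phi^M,\Phi^b)$ and $K_*(\Phi'^M,\Phi'^b)$ come from $K_*(\Phi^a,\Phi^b)$ and $K_*(\Phi'^{a'},\Phi'^b)$. The product pair $(\Phi^M,\Phi^b)\times(\Phi'^M,\Phi'^b)$ is contained in $(E\times E',\Psi^{a+a'})$. Hence $e''_{a+a'}$ is the image of a class carried by $\Phi^a\times\Phi'^{a'}\subset\Psi^{a+a'}$, and so it is zero. □

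For $F\in\mathcal P_n^-$ we take $E=H_n$ and $E^-=\mathbb R^n$, and define
$$c_K(F)=m_K(\varphi_F).$$
Replacing "$K$-trivial" by "null-homotopic" gives Rabinowitz's value $c_{\rm Rab}(F)$, which is the one used in [5]. Clearly $c_K\le c_{\rm Rab}$.

## 3. Continuous selections for periodic systems

We begin with the usual estimates for sublinear systems (compare [5, 15]). On the segment from $\bar x$ to $x(t)$, the force is bounded by $L(1+|\bar x|^\alpha+\|\dot x\|^\alpha)$. So for each uniform set there are constants $C,C'\ge1$ such that, with $r(\bar x)=C(1+|\bar x|^\alpha)$,

$$\langle\varphi_F'(x),\tilde x\rangle\ge\tfrac12\|\dot x\|^2\qquad\text{if }\|\dot x\|\ge r(\bar x),\tag{3.1}$$

$$|\varphi_F(x)-\varphi_F(\bar x)|\le C'(1+|\bar x|^{2\alpha})\qquad\text{if }\|\dot x\|\le r(\bar x).\tag{3.2}$$

**Lemma 3.1.** *If the $F_k$ belong to a uniform set, $\varphi_{F_k}(x_k)$ is bounded and $\varphi'_{F_k}(x_k)\to0$, then $(x_k)$ is relatively compact in $H_n$.*

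*Proof.* By (3.1), $\|\dot x_k\|\le r(\bar x_k)$ for large $k$. Then (3.2) and (A3$^\pm$) bound $\bar x_k$, and hence $x_k$. So $\ddot x_k$ is the sum of a bounded sequence in $L^\infty$ and a null sequence in $H_n^*$, which gives compactness. □

**Lemma 3.2.** *Let $c$ be a continuous selection on $\mathcal P_n^+$ or on $\mathcal P_n^-$, and let $F_\theta$ be a smooth path. Then $c(F_\theta)$ is continuous in $\theta$. If*

$$\int_0^1\partial_\theta F_\theta(t,x(t))\,dt\le M\qquad\text{for all }\theta\text{ and all }x\in Z_c(F_\theta),\tag{3.3}$$

*then $c(F_\theta)-M\theta$ is nonincreasing. In particular, $F\le F'$ implies $c(F)\le c(F')$.*

Reversing the path gives the corresponding lower estimate.

*Proof. First step: affine paths.* It suffices to take $\theta\in[0,1]$ and to exclude $c(F_1)-c(F_0)>M'>M$. By Lemma 3.1, the set
$$\mathcal C=\{(\theta,x):x\in Z_c(F_\theta)\}$$
is compact. The Hessians of the action are Fredholm of index zero, and trigonometric polynomials are dense in $H_n^*$. Hence there are finitely many such polynomials $f_1,\dots,f_m$ which span the cokernel of the Hessian at every point of $\mathcal C$.

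Take a smooth compactly supported $\beta$ equal to $1$ near the values of all loops in $\mathcal C$, and set
$$F_{\theta,\lambda}=F_\theta+\beta(x)\sum_j\lambda_j\langle f_j(t),x\rangle.$$
Write $\varphi_{\theta,\lambda}$ for its action. There is a neighborhood $\mathcal O$ of $\mathcal C$ such that, for $(\theta,x)\in\mathcal O$ and small $\lambda$, the map $(\theta,x,\lambda)\mapsto\varphi'_{\theta,\lambda}(x)$ is a submersion and $\partial_\theta\varphi_{\theta,\lambda}(x)<M'$.

By continuity of $c$ and Lemma 3.1, for small $\lambda$ all pairs $(\theta,x)$ with $x\in Z_c(F_{\theta,\lambda})$ lie in $\mathcal O$. Also, $d(\theta)=c(F_{\theta,\lambda})-M'\theta$ satisfies $d(0)<d(1)$. By Sard's theorem we can fix such a $\lambda$ for which
$$\Lambda=\{(\theta,x)\in\mathcal O:0<\theta<1,\ \varphi'_{\theta,\lambda}(x)=0\}$$
is a smooth one-dimensional manifold. On $\Lambda$, the function $\psi=\varphi_{\theta,\lambda}(x)-M'\theta$ has differential $(\partial_\theta\varphi_{\theta,\lambda}-M')\,d\theta$.

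Choose a regular value $a\in(d(0),d(1))$ of $\psi$, and let $\theta_*$ be the last point at which $d=a$. For $\theta_k\downarrow\theta_*$, selected solutions give points of $\Lambda$ with $\psi>a$. A subsequence converges to a point of $\Lambda$ with $\theta=\theta_*$ and $\psi=a$. Near that point $\theta$ is a coordinate on $\Lambda$, and $\psi$ decreases in $\theta$. This is a contradiction.

*Second step: smooth paths.* Fix $\theta_0$ and join $F_{\theta_0}$ to a nearby $F_\theta$ by a segment. Solutions for potentials on these segments, with action within $1$ of $c(F_{\theta_0})$, lie in a fixed ball. There the two actions differ by at most $C|\theta-\theta_0|$.

Apply the first step for as long as $c$ stays within $1$ of its initial value. If $C|\theta-\theta_0|<1$, we find that $c$ stays within $C|\theta-\theta_0|$ of that value on the whole segment. This proves continuity. It also shows that, as $\theta\to\theta_0$, the selected solutions along the segment accumulate only in $Z_c(F_{\theta_0})$. The first step and (3.3) now bound the upper right Dini derivative of $c(F_\theta)$ at $\theta_0$ by $M$. □

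### 3.1. The case of minimizers

**Theorem 3.3.** *For each $n$, the only continuous selection on $\mathcal P_n^+$ is $c(F)=\min\varphi_F$.*

*Proof.* The minimum is attained [15]. On a uniform set the minima are bounded by (3.1)–(3.2), so the minimizers lie in one ball. Hence the minimum is a continuous selection.

Let $c$ be any continuous selection, and let $x_0$ minimize $\varphi_F$. Put $v=x-x_0(t)$ and $N_\varepsilon(v)=(\varepsilon^2+|v|^2)^{1/2}$. For a large $C$ independent of $\varepsilon$, the potential
$$F_\varepsilon(t,x)=F(t,x_0(t))+\langle\nabla F(t,x_0(t)),v\rangle+C\big(N_\varepsilon(v)+N_\varepsilon(v)^{1+\alpha}\big)$$
belongs to $\mathcal P_n^+$ and majorizes $F$. Its action is convex and has $x_0$ as a critical point, so it has only one critical value. Lemma 3.2 yields
$$c(F)\le c(F_\varepsilon)=\varphi_F(x_0)+C(\varepsilon+\varepsilon^{1+\alpha}).$$
Let $\varepsilon\to0$. □

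### 3.2. The case of saddle points

**Theorem 3.4.** *Each $c_K$ is a continuous additive selection on $\mathcal P^-$, and $c_{\rm Rab}$ is a continuous selection. Moreover, let $c$ be any of these selections, and suppose that*

(1) *$\mathcal U$ is the set of measurable controls with values in a compact convex subset of $\mathbb R^m$;*

(2) *$F_u=\langle F^1(t,x),u(t)\rangle+F^2(t,x)$, where $F^2$ and the components of $F^1$ satisfy* (A1)–(A2)*, and $F_u$ satisfies* (A3$^-$) *uniformly in $u\in\mathcal U$;*

(3) *$u_k\in\mathcal U$ and $u_k\to u_0$ weakly in $L^2$.*

*Then $c(F_{u_k})\to c(F_{u_0})$. Every sequence $x_k\in Z_c(F_{u_k})$ is relatively compact in $H_n$, and its cluster points belong to $Z_c(F_{u_0})$.*

*Proof.* Lemma 3.1 and Proposition 2.5 show that $c_K$ is an additive selection. The deformation lemma also shows that $c_{\rm Rab}$ is a selection.

Consider a uniform set of potentials. Choose $a_0$ such that all their actions exceed $a_0+1$ on $\{\bar x=0\}$. By (3.2) there is $R>1$ such that $\varphi_F(x)<a_0$ whenever $|\bar x|\ge R-1$ and $\|\dot x\|\le r(\bar x)$. Define $\Pi(x)$ by projecting $\bar x$ radially onto $D_R$, and $\tilde x$ radially onto the ball
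$$\|\dot x\|\le\min\{1,(R-|\bar x|)_+\}\,r(\bar x).$$
The map $\Pi$ is continuous, has bounded image and fixes $\Sigma_R$. By (3.1), $\varphi_F\circ\Pi\le\max\{\varphi_F,a_0\}$. Thus, for $a>a_0$, it maps $\varphi_F^a$ into $\varphi_{F'}^{a+\delta}$, where $\delta=\sup_{\Pi(H_n)}|\varphi_F-\varphi_{F'}|$. Consequently
$$|c(F)-c(F')|\le\sup_{\Pi(H_n)}|\varphi_F-\varphi_{F'}|.$$
This proves continuity.

Under (1)–(3), the actions and their derivatives converge uniformly on balls [5, Lemma 3.1]. The last inequality and Lemma 3.1 give the remaining assertions. □

The main theorem is the converse.

**Theorem 3.5.** *If $c$ is a continuous additive selection on $\mathcal P^-$, then $c=c_K$ for exactly one $K\in\mathcal K$.*

Its proof occupies the next two sections.

## 4. Selections in finite dimensions and example

For $n,l\ge0$ with $n+l\ge1$, let $\mathcal S_{n,l}$ consist of the functions
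$$S(\xi,z)=Q(\xi,z)+g(\xi,z),\qquad Q(\xi,z)=\tfrac12|z|^2-\tfrac12|\xi|^2,\qquad(\xi,z)\in\mathbb R^n\times\mathbb R^l,$$
where $g$ is $C^\infty$ and $\nabla g$ is bounded. Let $\mathcal S$ be the union of these sets. We put
$$(S\oplus S')(\xi,\xi',z,z')=S(\xi,z)+S'(\xi',z'),\qquad S^*(z,\xi)=-S(\xi,z),$$
so that $S^*\in\mathcal S_{l,n}$.

A *selector* is a function $\sigma$ on $\mathcal S$ with three properties: $\sigma(S)$ is a critical value of $S$; $S\le S'$ implies $\sigma(S)\le\sigma(S')$; and $\sigma(S\oplus S')=\sigma(S)+\sigma(S')$. By Proposition 2.5, $\sigma_K(S)=m_K(S)$, with $E^-=\mathbb R^n\times\{0\}$, is a selector.

**Theorem 4.1.** *Every selector equals $\sigma_K$ for exactly one $K\in\mathcal K$.*

The identity $(S+a)\oplus Q=S\oplus(Q+a)$ gives $\sigma(S+a)=\sigma(S)+a$. Hence selectors are $1$-Lipschitz for the supremum norm. We also use that the critical values of $S$ contain no interval, by Sard's theorem.

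**Lemma 4.2.** *Let $S\in\mathcal S_{n,l}$.*

(a) *Let $C\subset\mathbb R^{n+l}$ be compact, and let $\psi\colon\mathbb R\to\mathbb R$ be smooth, with $\psi-\mathrm{id}$ bounded and $\inf\psi'>0$. There is $S^\psi\in\mathcal S_{n,l}$, equal to $\psi\circ S$ on $C$ and to $S$ wherever $\psi(S)=S$, such that $\sigma(S^\psi)=\psi(\sigma(S))$ for every selector $\sigma$.*

(b) *Let $n\ge1$, and let $\gamma\colon\mathbb R^n\to\mathbb R^{n+l}$ be continuous, with $\gamma(\xi)=(\xi,0)$ outside a compact set. Then $\sigma(S)\le\max S\circ\gamma$ for every selector.*

(c) *$\sigma(S^*)=-\sigma(S)$ for every selector.*

*Proof.* (a) Take a ball containing $C$ outside which
$$\min\{1,\inf\psi'\}\,|\nabla S|>\sup|\psi-\mathrm{id}|.$$
Let $\beta$ be a smooth compactly supported function equal to $1$ near this ball, with $0\le\beta\le1$ and $|\nabla\beta|\le1$. For $\theta\in[0,1]$, the function $S_\theta=S+\theta\beta(\psi(S)-S)$ has no critical point outside the ball. Inside, it equals $\psi_\theta\circ S$, where $\psi_\theta=(1-\theta)\mathrm{id}+\theta\psi$. Thus $\psi_\theta^{-1}(\sigma(S_\theta))$ is a critical value of $S$ depending continuously on $\theta$, so it is constant. Take $S^\psi=S_1$.

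(b) First let $\gamma(\xi)=(\xi,0)$. If $|\nabla g|\le L$, then $S$ is majorized by
$$S(\xi,0)+\tfrac12|z|^2+L\sqrt{\varepsilon^2+|z|^2}.$$
This function belongs to $\mathcal S_{n,l}$, and all its critical points have $z=0$. Letting $\varepsilon\to0$ gives the assertion.

In general we may assume that $\gamma(\xi)=(\xi,0)+b(\xi)$, with $b$ smooth and compactly supported. Take a smooth compactly supported $\beta$ equal to $1$ on an open ball containing all points within $\sup|b|$ of $\operatorname{supp}b$. The maps
$$j_\theta(\xi)=\big((\xi,0)+\theta b(\xi),\ \varepsilon\beta(\xi)\xi\big)\in\mathbb R^{n+l}\times\mathbb R^n,\qquad0\le\theta\le1,$$
are embeddings. Indeed, two points with the same image either both lie outside $\operatorname{supp}b$, where the first component determines them, or both lie in the ball, where the last component does. The differential is injective for the same reason.

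The map $j_0$ is isotopic to the standard inclusion through graphs, and all these embeddings are standard outside one compact set. By isotopy extension [7, Chapter 8], there is a compactly supported diffeotopy $\Psi_\theta$ with $\Psi_0=\mathrm{id}$ and $\Psi_1(\xi,0,0)=j_1(\xi)$.

Let $S'(\xi,z,w)=S(\xi,z)+\frac12|w|^2$. The functions $S'\circ\Psi_\theta$ all have the same critical values, so $\sigma$ is constant on them. By the first case,
$$\sigma(S)=\sigma(S'\circ\Psi_1)\le\max S'\circ j_1\le\max S\circ\gamma+O(\varepsilon^2).$$

(c) Regard $S\oplus S^*$ as $S(w)-S(w')$, with $w,w'\in\mathbb R^{n+l}$. Its distinguished subspace consists of the pairs $((\xi,0),(0,z))$. Put $r=|(\xi,z)|$, and define $\gamma(\xi,z)=(w,w')$ by
$$w=(\xi\cosh\tau,\ z\sinh\tau),\qquad w'=(\xi\sinh\tau,\ z\cosh\tau).$$
Here $\tau=\tau(r)\ge0$ is continuous, equals $\tau_0$ for $r\le2L$, and vanishes for large $r$. Then
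$$S(w)-S(w')\le-\tfrac12r^2+Le^{-\tau}r\le2L^2e^{-\tau_0}.$$
Letting $\tau_0\to\infty$ and using (b), we get $\sigma(S)+\sigma(S^*)\le0$. The function $S\mapsto-\sigma(S^*)$ is also a selector. The same inequality for it is the opposite inequality for $\sigma$. □

*Proof of Theorem 4.1.* We prove existence of $K$ in three steps. Uniqueness is shown in Example 4.3.

*First step. The function $K\mapsto\sigma_K(S)$ is continuous.* Adding a quadratic form in new variables, we may assume $n\ge2$. If $\sigma_K(S)<a$, then $\Sigma_R$ is $K$-trivial in some compact polyhedron contained in $S^a$. By Proposition 2.3(b), the same polyhedron serves for all theories near $K$. This proves upper semicontinuity. Lower semicontinuity follows from Lemma 4.2(c).

*Second step. Every selector satisfies*

$$\min_{K}\sigma_K(S)\le\sigma(S)\le\max_K\sigma_K(S).\tag{4.1}$$

By Lemma 4.2(c), it is enough to prove the second inequality. Again let $n\ge2$, and suppose that
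$$\max_K\sigma_K(S)<a<s:=\sigma(S).$$
Fix $R$ such that $S(\xi,0)<a$ for $|\xi|\ge R$. Since $\mathcal K$ is compact, a finite union $Y\subset S^a$ of the polyhedra from the first step has the property that $i\colon\Sigma_R\to Y$ is $K$-trivial for all $K$. By Proposition 2.3(c), $i^{*m}$ is null-homotopic for some $m$.

Let $C=\{ty:0\le t\le1,\ y\in Y\}$. Map the join $Y^{*m}$ into $C^m$ by
$$\sum_{j=1}^mt_jy_j\longmapsto\frac{(t_1y_1,\dots,t_my_m)}{\max_jt_j}.$$
Every point of the image has at least one component in $Y$. The subspace $\Sigma_R^{*m}$ is mapped homeomorphically onto the boundary of $D_R^m$. The null-homotopy therefore extends the inclusion of this boundary to a map $\gamma$ of $D_R^m$ into the image of the join. Extend $\gamma$ by the inclusion on the rest of $(E^-)^m$.

Now choose $\psi$ as in Lemma 4.2(a), with $\psi=\mathrm{id}$ on $(-\infty,s]$ and $\psi<s+(s-a)/m$ on $S(C)$. At every point of the image of $\gamma$, one component satisfies $S^\psi<a$, and all components satisfy $S^\psi<s+(s-a)/m$. Lemma 4.2(a),(b) and additivity give
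$$ms=\sigma\big((S^\psi)^{\oplus m}\big)\le a+(m-1)\Big(s+\frac{s-a}m\Big)<ms.$$
This contradiction proves (4.1).

*Third step.* Let $S_1,\dots,S_k\in\mathcal S$ and $s_j=\sigma(S_j)$. Put $\rho(v)=v^2/(1+v^2)$ and $\psi_j(v)=v+\rho(v-s_j)$. Since $\sup|\rho'|<1$, Lemma 4.2(a) applies. Set
$$\widehat S=\bigoplus_{j=1}^k\big(S_j^{\psi_j}\oplus S_j^*\big).$$
Every selector $\sigma'$ satisfies
$$\sigma'(\widehat S)=\sum_j\rho\big(\sigma'(S_j)-s_j\big).$$
In particular $\sigma(\widehat S)=0$. By (4.1), some $K$ has $\sigma_K(\widehat S)\le0$, which means that $\sigma_K(S_j)=s_j$ for all $j$.

The closed sets $\{K:\sigma_K(S)=\sigma(S)\}$, $S\in\mathcal S$, thus have the finite intersection property. By compactness they have a common point. □

**Example 4.3.** Let $K\ne K'$. We construct $S\in\mathcal S_{2,l}$ with $\sigma_K(S)\ne\sigma_{K'}(S)$. First we find a compact polyhedron $Y$ containing a circle which is trivial for exactly one of the two theories.

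If the characteristics differ, let $p>0$ be one of them, and attach a disc to the circle by a map of degree $p$. The circle is then trivial exactly for the theories in which $p$ is invertible.

Otherwise, let $K=K(p,h)$ and $K'=K(p,h')$ with $h<h'\le\infty$. Take the lens space $Y=S^{2p^h+1}/\mathbb Z_p$, and a fibre of the circle bundle $Y\to\mathbb{CP}^{p^h}$. This fibre generates $\pi_1(Y)$, so it is nontrivial modulo $p$. By Proposition 2.3(a), it is not $K'$-trivial. In the theory $K$, the Euler class of the bundle is $vy^{p^h}$ up to a unit. So the class of a point of the base lies in the image of the cap product with the Euler class. By the Gysin sequence, the fibre is $K$-trivial (compare [13]).

Triangulate $Y$ so that the circle is a full subcomplex. Embed $Y$ in $\mathbb R^2\times\mathbb R^l$ by sending the circle to the boundary of a convex polygon $P\subset\mathbb R^2$ around $0$, and the other vertices to the basis vectors of $\mathbb R^l$. The closed set
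$$Y\cup\big((\mathbb R^2\setminus\operatorname{int}P)\times\mathbb R^l\big)$$
retracts onto $Y$. Since $Y$ is a polyhedron, the retraction extends to an open neighborhood $U$ of this set.

The closed sets $Y\cup((\mathbb R^2\setminus P)\times\{0\})$ and $\mathbb R^{2+l}\setminus U$ are disjoint. Outside a compact set, $Q<0$ on the first and $Q>1$ on the second. So a compactly supported smooth perturbation $S$ of $Q$ satisfies these inequalities on the whole of each set. For a theory in which the circle is trivial, the minimax value of $S$ is at most $0$. For the other theory, the retraction shows that it is at least $1$.

## 5. Reduction of periodic systems to finite dimensions

### 5.1. Systems with a linear part

Let $\mathcal L$ be the class of potentials $F=G-q$, where $G$ satisfies (A1), $|\nabla G|\le L$, and $q=\frac12\langle A(t)x,x\rangle$. Here $A$ is measurable and symmetric, with $0<\delta\le A(t)\le\nu<\omega^2$.

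**Lemma 5.1.** *Every continuous additive selection $c$ on $\mathcal P^-$ has an extension to an additive selection on $\mathcal L$, with the following properties.*

(a) *Lemma 3.2 holds for paths $G_\theta-q_\theta$ in which both terms satisfy* (A1) *in $(\theta,x)$ and the constants $L,\delta,\nu$ are fixed.*

(b) *If the extensions of two selections agree on all potentials $G-\frac12|x|^2\in\mathcal L$, then the selections are equal.*

(c) *The extension of $c_K$ satisfies $c_K(F)\le m_K(\varphi_F)$.*

*Proof. First step: an estimate.* Let $x$ be a periodic solution of $\ddot x=f-B(t)x$, where $|f|\le L$ and $B$ is symmetric with $0\le B\le\nu$. Put $P=\int\langle Bx,x\rangle$ and $I=\int\langle f,x\rangle$. Then $\|\dot x\|^2=P-I$, and $\omega\|\dot x\|\le\|\ddot x\|\le L+\sqrt{\nu P}$. Since $\nu<\omega^2$, it follows that

$$P+\|\dot x\|^2\le C(1+|I|),\qquad C=C(L,\nu)\ge1.\tag{5.1}$$

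*Second step: the extension.* Call $G-W\in\mathcal P^-$ an *$R$-truncation* of $G-q$ if $W=q$ for $|x|\le R$, and $\nabla W=B(t,x)x$ with $B$ symmetric and
$$\delta\min\{1,R/|x|\}\le B\le\nu.$$
Convex combinations of $R$-truncations are $R$-truncations. The same holds for direct sums, if common constants $\delta,\nu$ are used.

To construct one, fix a smooth $\chi$ with $\chi(s)=s$ for $s\le1$, $\min\{1,s^{-1/2}\}\le\chi'(s)\le1$ for $s>0$, and $\chi'(s)=s^{(\alpha-1)/2}$ for large $s$. For large $R$ we may take

$$W=\varrho\,\chi(q/\varrho),\qquad\varrho=\nu R^2/2.\tag{5.2}$$

Let $R_1=(CL+1)/\delta$. For $R\ge R_1$, a solution for any $R$-truncation satisfies $P\ge\delta R_1\|x\|_{L^1}-\delta R_1^2$. So (5.1) bounds $\|x\|_\infty$ by a constant depending only on $L,\delta,\nu$. The same bound holds for $G-q$.

For large $R$, therefore, all $R$-truncations have the same solutions as $G-q$, with the same actions. By Lemma 3.2, $c$ takes the same value on all of them, and this defines $c(G-q)$. Additivity is inherited. Property (a) follows by applying (5.2) along the path.

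For (c), let $a>m_K(\varphi_F)$. The actions of $F$ and of all its truncations with $R\ge R_1$ tend to $-\infty$ uniformly on constants. Choose $r$ so that they are less than $a$ on constants of norm at least $r$. The sphere $\Sigma_r$ is $K$-trivial in a compact subset of $\varphi_F^a$. For large $R$, truncation does not change the action on this subset. Hence $c_K(F)\le a$.

*Third step: proof of* (b). Let $F\in\mathcal P_n^-$, and let $c$ stand for either of the two selections. Put $W_1=\chi(|x|^2/2)$. Take a smooth cutoff $0\le\beta\le1$ which equals $1$ on the unit ball and has compact support. For $\rho\ge1$, put
$$G_0=\beta(x/\rho)(F+W_1),\qquad F_\rho=G_0-W_1.$$
The potential $F$ and all the $F_\rho$ form a uniform set. By Lemma 3.1, for large $\rho$ the solutions along the segment from $F$ to $F_\rho$ with action within $1$ of $c(F)$ stay in $\{|x|<\rho\}$. There $F=F_\rho$. By continuity and Lemma 3.2, $c(F_\rho)=c(F)$. Fix such a $\rho$ for both selections.

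Consider the potentials $G_0-W$ with $W$ radial, $\nabla W=\mu(|x|)x$ and $\min\{1,1/s\}\le\mu(s)\le1$. Since $G_0$ has compact support in $x$, the term $I$ in (5.1) is bounded. So all their solutions satisfy $\|x\|_\infty<r$, with $r$ independent of $\mu$.

Choose such a smooth $W_2$, equal to $W_1$ for $|x|\le r$ and with $\mu(s)=1$ for $s\ge r+1$. Then $F'=G_0-W_2$ has the form $G-\frac12|x|^2\in\mathcal L$. For large $R$, the segment from $F_\rho$ to the truncation (5.2) of $F'$ consists of potentials of the type just considered, and they agree for $|x|\le r$. Lemma 3.2 gives $c(F)=c(F_\rho)=c(F')$. □

### 5.2. Proof of Theorem 3.5

Extend $c$ as in Lemma 5.1. The proof has three steps.

*First step. The selection $c$ induces a selector on $\mathcal S$.* We represent each negative variable by a slow oscillator, and each positive variable by a planar oscillator close to resonance. Put
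$$w(t)=(\cos\omega t,\sin\omega t),\qquad w^\perp(t)=(-\sin\omega t,\cos\omega t).$$
For $x\in\mathbb R^n$, $y\in(\mathbb R^2)^l$ and $0<\varepsilon<1$, write
$$y_i=a_iw(t)+b_iw^\perp(t),\qquad\xi=\varepsilon x,\qquad z=\varepsilon a.$$
For a function $g(t,\xi,z)$ satisfying (A1) and $|\nabla g|\le L$, define
$$F^\varepsilon[g](t,x,y)=g(t,\xi,z)-\tfrac12|\xi|^2-q_\varepsilon(t,y),\qquad q_\varepsilon=\tfrac12(\omega^2-\varepsilon^2)|a|^2+\tfrac14\omega^2|b|^2.$$
This potential belongs to $\mathcal L$. Its equations of motion are
$$\ddot\xi=\varepsilon^2(g_\xi-\xi),\qquad\ddot a-2\omega\dot b-\varepsilon^2a=\varepsilon g_z,\qquad\ddot b+2\omega\dot a-\tfrac12\omega^2b=0.$$
Take Fourier coefficients along a periodic solution and eliminate $b$. This gives
$$(\varepsilon^2-\omega^2j^2)\,\widehat\xi(j)=\varepsilon^2\widehat{g_\xi}(j),\qquad(\varepsilon^2+d_j)\,\widehat z(j)=-\varepsilon^2\widehat{g_z}(j),\qquad d_j=\omega^2j^2\,\frac{2j^2-7}{2j^2+1}.$$
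We have $d_0=0$ and $|d_j|\ge\omega^2j^2/9$. Therefore

$$\bar\xi=\int_0^1g_\xi\,dt,\qquad\bar z=-\int_0^1g_z\,dt,\qquad\|\tilde\xi\|_\infty+\|\tilde z\|_\infty\le CL\varepsilon^2.\tag{5.3}$$

Testing the equations with the solution itself shows that its action equals
$$\int_0^1\Big(g-\tfrac12\langle g_\xi,\xi\rangle-\tfrac12\langle g_z,z\rangle\Big)dt.$$

Now let $S=Q+g\in\mathcal S$. By (5.3), as $\varepsilon\to0$ the functions $(\xi,z)$ remain bounded and accumulate only at constants which are critical points of $S$. By the last formula, the actions converge to the corresponding critical values. Fix a free ultrafilter on the integers $k\ge2$, and take the limit along it:
$$\sigma^c(S)=\lim_k c\big(F^{1/k}[g]\big).$$
This is a critical value of $S$. It is monotone in $S$ by Lemma 5.1(a).

The potentials $F^\varepsilon[g\oplus g']$ and $F^\varepsilon[g]\oplus F^\varepsilon[g']$ differ by an even permutation of coordinates. But $c$ is invariant under rotations. Indeed, for $F_\theta(t,x)=F(t,e^{\theta X}x)$ with $X$ skew-symmetric, the integral in (3.3) equals $\int\langle\ddot x,Xx\rangle=0$. So $\sigma^c$ is additive, and hence a selector.

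*Second step. The selector $\sigma^c$ determines $c$.* By Lemma 5.1(b), it suffices to consider $F=G-\frac12|x|^2$ with $|\nabla G|\le L$. Let $(\phi_i)$ be the trigonometric orthonormal basis of the mean-zero functions in $L^2([0,1],\mathbb R^n)$. Thus $-\ddot\phi_i=\lambda_i\phi_i$, with $\omega^2\le\lambda_1\le\lambda_2\le\cdots$. Define the Galerkin function $S_l=Q+g\in\mathcal S_{n,l}$ by
$$g(\xi,z)=\int_0^1G\Big(t,\ \xi+\sum_{i\le l}\frac{z_i\phi_i(t)}{\sqrt{\lambda_i-1}}\Big)dt.$$
We claim that

$$|c(F)-\sigma^c(S_l)|\le\pi L^2/\lambda_{l+1}.\tag{5.4}$$

The idea is to pass the first $l$ modes of $x$ gradually to the auxiliary oscillators. For $0\le\theta\le\pi/2$, put
$$s=\cos\theta,\qquad\mu_i=\frac{s^2}{\lambda_i-s^2},\qquad\gamma_i=\sin\theta\,\sqrt{\frac{\lambda_i}{(\lambda_i-1)(\lambda_i-s^2)}}.$$
These are smooth functions of $\theta$. With primes denoting derivatives in $\theta$,

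$$\mu_i+\gamma_i^2=\frac1{\lambda_i-1},\qquad|\mu_i'|\le\frac4{\lambda_i}.\tag{5.5}$$

Keep $z=\varepsilon a$, and consider for $0\le\theta\le\arccos\varepsilon$ the path in $\mathcal L$
$$F_\theta(t,x,y)=G\Big(t,\ sx+\sum_{i\le l}\gamma_iz_i\phi_i(t)\Big)-\tfrac12s^2|x|^2-q_\varepsilon(t,y).$$
It starts at $F\oplus(-q_\varepsilon)$. The only critical value for $-q_\varepsilon$ is $0$, so $c(F_0)=c(F)$.

Take any solution for $F_\theta$. Let $f(t)$ be the value of $\nabla G$ along it, and let $f_i=\int\langle f,\phi_i\rangle$. The equation $\ddot x=sf-s^2x$ gives
$$s\bar x=\bar f,\qquad\int\langle x,\phi_i\rangle=-\frac{sf_i}{\lambda_i-s^2}.$$
The equations for $y$ give $z_i(t)=-\gamma_if_i+O(\varepsilon^2)$, as in (5.3). Here and below, the constants may depend on $l$ and $L$, but not on $\theta$, $\varepsilon$ or the solution. Using (5.5), we obtain

$$\begin{aligned}\int_0^1\partial_\theta F_\theta\,dt&=s'\int_0^1\langle f-sx,x\rangle\,dt+\sum_{i\le l}\gamma_i'\int_0^1z_i\langle f,\phi_i\rangle\,dt\\&=-\frac12\sum_{i\ge1}\mu_i'f_i^2-\sum_{i\le l}\gamma_i\gamma_i'f_i^2+O(\varepsilon^2)\\&=-\frac12\sum_{i>l}\mu_i'f_i^2+O(\varepsilon^2).\end{aligned}$$

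The absolute value is at most $2L^2/\lambda_{l+1}+O(\varepsilon^2)$. The path ends at $F^\varepsilon[g_\varepsilon]$, where
$$g_\varepsilon(t,\xi,z)=G\Big(t,\ \xi+\sum_{i\le l}\gamma_i(\arccos\varepsilon)\,z_i\phi_i(t)\Big).$$
By Lemma 5.1(a),
$$|c(F)-c(F^\varepsilon[g_\varepsilon])|\le\pi L^2/\lambda_{l+1}+O(\varepsilon^2).$$

Finally, join $g_\varepsilon$ to $g$ by a segment. By (5.3), for all solutions along it the function $(\xi,z)$ is bounded and within $O(\varepsilon^2)$ of a constant. Also $\gamma_i(\arccos\varepsilon)\to(\lambda_i-1)^{-1/2}$. Hence $\int(g-g_\varepsilon)\,dt\to0$ uniformly over these solutions. Lemma 5.1(a) gives $c(F^\varepsilon[g_\varepsilon])-c(F^\varepsilon[g])\to0$. This proves (5.4), and so $c(F)=\lim_l\sigma^c(S_l)$.

*Third step. The selector induced by $c_K$ is $\sigma_K$.* Let $S=Q+g$ with $|\nabla g|\le L$. Restrict the action of $F^\varepsilon[g]$ to the loops
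$$x=\xi/\varepsilon,\qquad y_i=\zeta_iw(t)/\varepsilon+\eta_i,\qquad\xi\in\mathbb R^n,\ \zeta\in\mathbb R^l,\ \eta\in\mathbb R^{2l}.$$
They form a finite-dimensional space, in which the constants are given by $\zeta=0$. On this space the action is at most
$$S(\xi,\zeta)-\tfrac14\big(\tfrac32\omega^2-\varepsilon^2\big)|\eta|^2+\varepsilon L|\eta|\le S(\xi,\zeta)-\tfrac12|\eta|^2+\tfrac12\varepsilon^2L^2.$$
Lemma 5.1(c) and Proposition 2.5 give $c_K(F^\varepsilon[g])\le\sigma_K(S)+\frac12\varepsilon^2L^2$. Thus $\sigma^{c_K}\le\sigma_K$. Applying this to $S^*$ and using Lemma 4.2(c), we get $\sigma^{c_K}=\sigma_K$.

By Theorem 4.1, $\sigma^c=\sigma_K$ for exactly one $K$. By the second and third steps, $c=c_K$ for this $K$ and for no other. □

### 5.3. Remarks on saddle point solutions

**Corollary 5.2.** (a) *Every continuous additive selection on $\mathcal P^-$ is at most $c_{\rm Rab}$, and equals $c_{\rm Rab}$ on $\mathcal P_1^-$.*

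(b) *If $K\ne K'$, there is $F\in\mathcal P^-$ with $c_K(F)>c_{K'}(F)$.*

(c) *The selection $c_{\rm Rab}$ is not additive. Thus there are two systems such that no pair of their saddle point solutions, in the sense of* [5]*, is a saddle point solution of the combined system.*

*Proof.* For $n=1$ the sphere $\Sigma_R$ consists of two points. Both $K$-triviality and null-homotopy then mean that they lie in one path component. So (a) follows from Theorem 3.5.

If $c_K\le c_{K'}$ everywhere, then $\sigma_K\le\sigma_{K'}$. Lemma 4.2(c) turns this into an equality, so $K=K'$. This proves (b).

If $c_{\rm Rab}$ were additive, it would equal some $c_{K'}$ by Theorems 3.4 and 3.5. This $c_{K'}$ would majorize every $c_K$, contrary to (b). □

**Remark 5.3.** Additivity cannot be omitted from Theorem 3.5, as $c_{\rm Rab}$ shows. The proof also uses that the selection is defined in all dimensions, and it uses smoothness in $x$ through Sard's theorem. We do not classify the continuous selections on a single class $\mathcal P_n^-$.
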